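# Forbidden Comparisons and the Internal Validity of Two-Way Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poirier and Słoczyński measure the internal validity of an estimand by the largest share of the target population whose average treatment effect it represents. We ask how large this share can be for the two-way fixed effects (TWFE) estimand in balanced panels with staggered adoption, parallel trends, and no covariates. Let $\omega$ be the weight that the Goodman-Bacon decomposition places on comparisons with already-treated controls. With unrestricted effects, TWFE represents at most a share $\max\{0,1-2\omega\}$ of the treated observations. This ceiling is attained, by a suitable choice of design, at every rational $\omega\in(0,1/2)$. If effects depend only on time since adoption, the least possible loss of internal validity among designs with $\omega\ge x$ is $\exp(-\Theta(1/x))$ as $x\to0$. If they depend only on the cohort, the loss can be zero with $\omega$ arbitrarily close to one, and we find every design with zero loss.

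## 1 Introduction

Researchers who run a two-way fixed effects (TWFE) regression under staggered adoption often report the decomposition of Goodman-Bacon (2021). It writes the coefficient as a convex combination of two-group, two-period comparisons. Some of these are called *forbidden*, because their control group is already treated. Their total weight, $\omega$, is read as a warning sign, although the decomposition does not say which values are too large.

Poirier and Słoczyński (2026; henceforth PS) propose a diagnostic with a direct causal meaning. For TWFE, their measure of internal validity (MIV) is the largest share of treated observations whose average effect is guaranteed to equal the estimand. They compute it for a given design. They also find three-period designs in which it equals one when effects are constant over time.

In this paper we ask how high the MIV can be across all designs. We consider balanced panels with an absorbing binary treatment, parallel trends, no covariates, and no always-treated units. When effects are unrestricted, every design satisfies

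$$\text{MIV}\le\max\{0,\,1-2\omega\}.\tag{1.1}$$

Each percentage point of forbidden comparisons thus costs at least two points of internal validity, and $\omega\ge1/2$ forces negative weights. Neither constant can be improved.

We then ask how much can be recovered by restricting effect heterogeneity. The table gives the infimum of the loss, $1-\text{MIV}$, over designs with $\omega\ge x$, where $0<x<1$. The panel length, adoption dates, and cohort shares are all free.

| Treatment effects | Least possible loss | Result |
|---|---|---|
| Unrestricted | exactly $\min\{2x,1\}$ | Theorem 4.1 |
| Additive in cohort and period | between $x/2$ and $2x$ | Proposition 4.2, Theorem 4.1 |
| Function of time since adoption | $\exp(-\Theta(1/x))$ as $x\to0$ | Theorem 5.1 |
| Function of cohort | $0$ | Theorem 5.2 |

The last result also shows that the example in PS is isolated. Under their assumption that some units adopt at every date after the first, no panel with four or more periods has an MIV of one, even with time-constant effects.

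### Implications for Empirical Practice

A reader can apply (1.1) to a published decomposition without the data. For instance, $\omega=1/4$ means that the estimand represents at most half of the treated observations. The implication runs in one direction only: a small $\omega$ and nonnegative weights together guarantee no positive level of internal validity.

### Literature Review

The cell weights of TWFE are due to de Chaisemartin and D'Haultfœuille (2020) and Borusyak, Jaravel, and Spiess (2024). Both papers trace negative weights to already-treated controls and observe that early adopters in late periods get the smallest weights. The survey by de Chaisemartin and D'Haultfœuille (2023) compares these weights with those of Goodman-Bacon (2021) and notes that they are uniform when there is one adoption date. We know of no earlier bound on their nonuniformity in terms of $\omega$.

Kenny et al. (2022) derive weights for effects that vary with time since adoption in stepped-wedge trials. Closest to our design question, Halkiewicz and Alexeev (2026) bound the distance between such weights and an equally weighted target in balanced wedges, with or without a never-treated arm, and explore reallocations numerically. Our target is the average effect on the treated, and our bounds cover all allocations. Hull (2026) finds that negative weights carry little mass in the typical published specification. Our bounds apply even when there are none.

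### Plan of the Paper and Notation

Section 2 gives an example and Section 3 defines the two diagnostics. Sections 4 and 5 treat unrestricted and restricted effects. Section 6 gives an application and Section 7 concludes. All proofs are in the appendix. We write $z_+=\max\{z,0\}$, and $\mathbb E_1$ denotes expectation over treated observations.

## 2 Motivating Example

Consider three periods and three groups of equal size. One group adopts in period 2, one in period 3, and one never. Let $\tau_{gt}$ be the effect for cohort $g$ in period $t$.

Each comparison with the never-treated group has weight $1/3$. The comparison of early adopters with not-yet-treated late adopters has weight $1/6$, and so does the forbidden comparison. The estimand is

$$\tfrac13\cdot\tfrac{\tau_{22}+\tau_{23}}2+\tfrac13\tau_{33}+\tfrac16\tau_{22}+\tfrac16(\tau_{33}-\tau_{23}+\tau_{22})=\tfrac12(\tau_{22}+\tau_{33}).$$

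No weight is negative, but one of the three treated cells has disappeared. The MIV is $2/3=1-2\omega$. We will see that no design with $\omega=1/6$ does better, however many cohorts and periods it has.

## 3 Two Diagnostics for the TWFE Estimand

A *design* is a number of periods $T$ and a distribution $\pi_g=\mathbb P(G=g)$ for the adoption date $G\in\{2,\dots,T\}\cup\{\infty\}$. We denote the finite dates in its support by $g_1<\dots<g_m$ and assume $m\ge2$.

PS also assume that every date has positive probability. We allow dates without adopters, as in their empirical application. Our bounds therefore cover their setting, while our examples generally leave some dates unused.

As in PS, let the period $P$ be uniform on $\{1,\dots,T\}$ and independent of $G$, and let $D=\mathbf 1(G\le P)$. Define

$$r(g)=\mathbb P(P\ge g),\qquad c(t)=\mathbb P(G\le t),\qquad A=\mathbb E[D].$$

We abbreviate $r=r(G)$, $c=c(P)$, and $r'=r(G')$, where $G'$ is an independent copy of $G$.

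Let $\tau(g,t)$ be the average effect in a treated cell, and let $\text{ATT}(\tau)=\mathbb E_1[\tau]$. Under parallel trends, the TWFE estimand is

$$\beta(\tau)=\frac{\mathbb E[D\alpha\tau]}{V},\qquad \alpha(g,t)=1+A-r(g)-c(t),\qquad V=\mathbb E[D\alpha]\tag{3.1}$$

(de Chaisemartin and D'Haultfœuille, 2020, Theorem 1; PS, Proposition 6.3). The largest normalized weight is $a_{\max}=(A/V)\max\alpha$, where the maximum is over treated cells of positive probability.

### 3.1 The Weight on Forbidden Comparisons

Take two dates $g<g'\le\infty$. By Theorem 1 of Goodman-Bacon (2021), the comparison that uses $g'$ as the control has weight $\pi_g\pi_{g'}(r(g)-r(g'))(1-r(g))/V$. The forbidden comparison, which uses $g$ as the control, has weight $\pi_g\pi_{g'}(r(g)-r(g'))r(g')/V$. These weights sum to one. Hence

$$V=\mathbb E[(r-r')_+(1-r+r')],\qquad \omega=\frac FV\in(0,1),\qquad F=\mathbb E[r'(r-r')_+].\tag{3.2}$$

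### 3.2 The Measure of Internal Validity

Let $\mathcal T$ be a class of effect functions. Following Definition 4.1 of PS, $\text{MIV}(\mathcal T)$ is the supremum of $\mathbb E_1[w]$ over inclusion probabilities $w(g,t)\in[0,1]$ with $\mathbb E_1[w]>0$ and

$$\beta(\tau)=\mathbb E_1[w\tau]/\mathbb E_1[w]\quad\text{for all }\tau\in\mathcal T.$$

It is zero if no such $w$ exists. We study four classes:

- $\mathcal T_{\rm all}$, all functions of $(G,P)$;
- $\mathcal T_{\rm add}$, sums of a function of $G$ and a function of $P$;
- $\mathcal T_{\rm evt}$, functions of event time $K=P-G+1$;
- $\mathcal T_{\rm coh}$, functions of $G$.

Suppose $\mathcal T$ consists of all functions of a variable $X$. Then $w$ is admissible exactly when $\mathbb E_1[w\mid X]$ is a positive multiple of $\mathbb E_1[\alpha\mid X]$. As in Theorem 4.1 of PS,

$$\text{MIV}(\mathcal T)=\frac{V/A}{\max\mathbb E_1[\alpha\mid X]}\quad\text{if }\mathbb E_1[\alpha\mid X]\ge0,\qquad\text{and }\ \text{MIV}(\mathcal T)=0\text{ otherwise.}\tag{3.3}$$

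Next, let $\mathcal T$ be any class and let $\tau\in\mathcal T$ take values in $[0,1]$. An admissible $w$ gives $\beta(\tau)\ge0$ and $\text{ATT}(\tau)\le\mathbb E_1[w]\beta(\tau)+1-\mathbb E_1[w]$, as in Proposition 5.1 of PS. Thus, for $z\in[0,1]$,

$$\text{ATT}(\tau)-\beta(\tau)\ge z\quad\Longrightarrow\quad\text{MIV}(\mathcal T)\le1-z.\tag{3.4}$$

## 4 Internal Validity with Unrestricted Effects

Our first result gives the joint range of the two diagnostics.

**Theorem 4.1.**

1. If the weights $\alpha$ are nonnegative on all treated cells, then $\omega<1/2$ and $\text{MIV}(\mathcal T_{\rm all})\le1-2\omega$. Consequently, (1.1) holds in every design.
2. For every rational $x\in(0,1/2)$, some design has $\omega=x$ and $\text{MIV}(\mathcal T_{\rm all})=1-2x$.
3. Over designs with nonnegative weights, the closure of the set of pairs $(\omega,\text{MIV}(\mathcal T_{\rm all}))$ is the triangle $\{(x,y):x\ge0,\ y\ge0,\ 2x+y\le1\}$.

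The designs in part 2 generalize Section 2. The early, late, and never-treated groups have shares $(1-2u,u,u)$, where $u=1/2-x$. The periods before, between, and after the two adoptions have shares $(u,u,1-2u)$.

For intuition about part 1, consider the observations that are waiting for a treatment that others have already received. These observations generate all forbidden comparisons. If they are few, a given $\omega$ requires highly uneven weights. If they are many, negative weights can be avoided only with many never-treated units or a long pre-period, and both dilute $\omega$. The proof measures the two forces with one parameter and then eliminates it.

PS recommend reporting $a_{\max}^{-1}$ even when some weights are negative, because their bounds on the ATT have width $1-a_{\max}^{-1}$ times the range of the effects. This diagnostic has its own ceiling.

**Proposition 4.1.** Every design has $a_{\max}^{-1}<1/(1+\omega)$. For every rational $x\in(0,1)$, the supremum of $a_{\max}^{-1}$ over designs with $\omega=x$ is $1/(1+x)$.

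Both ceilings concern the largest weight, which could belong to a very small cell. The next result shows that forbidden comparisons also permit a bias of order $\omega$.

**Proposition 4.2.** In every design there is a $\tau^*\in\mathcal T_{\rm add}$, with values in $[0,1]$ and nondecreasing over time, such that

$$\text{ATT}(\tau^*)-\beta(\tau^*)=\omega/2.$$

Hence $\text{MIV}(\mathcal T_{\rm add})\le\text{MIV}(\{\tau^*\})\le1-\omega/2$.

The order is exact. Let $a=A\alpha/V$. For effects in $[0,1]$, the absolute bias is at most $\mathbb E_1[(a-1)_+]\le a_{\max}-1$. By Proposition 4.1, the factor $1/2$ cannot be replaced by any number above one.

## 5 Internal Validity in Intermediate Cases

### 5.1 Effects That Depend on Time Since Adoption

Suppose all cohorts share one path of dynamic effects. Each event time then pools cells from several cohorts, and an overweighted cell can offset an underweighted one. The offset is never exact, but it can be exponentially close.

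**Theorem 5.1.**

1. If some treated cell has a negative weight, then $\text{MIV}(\mathcal T_{\rm evt})=0$. Otherwise, there is a nondecreasing $\tau\in\mathcal T_{\rm evt}$ with values in $[0,1]$ and $\text{ATT}(\tau)-\beta(\tau)\ge\omega^3e^{-2/\omega}/32$. In every design, therefore,
$$1-\text{MIV}(\mathcal T_{\rm evt})\ge\frac{\omega^3}{32}\,e^{-2/\omega}.$$
2. For every integer $n\ge2$, there is a design with $10n$ periods, $n$ adoption dates, and positive weights such that
$$\omega\ge\frac1{50n}\qquad\text{and}\qquad1-\text{MIV}(\mathcal T_{\rm evt})\le n2^{1-n}.$$

Taking $n=\lfloor1/(50x)\rfloor$ gives the third row of the table in Section 1.

In the designs of part 2, the number of adopters at least doubles in each period of the rollout. The shares are tuned so that the remaining imbalance is of the order of the share of the first cohort, which is exponentially small. Part 1 shows that no design can do better, except in the constant in the exponent.

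### 5.2 Effects That Depend on the Cohort

PS also study effects that are constant over time within each cohort. In this case we can list all designs with perfect internal validity. Set $g_{m+1}=T+1$.

**Theorem 5.2.** $\text{MIV}(\mathcal T_{\rm coh})=1$ if and only if

$$\pi_{g_k}=\frac{g_{k+1}-g_{k-1}}T\qquad\text{for }k=2,\dots,m.\tag{5.1}$$

For given dates $g_1<\dots<g_m$, such a design exists if and only if

$$g_m-1<(g_1-1)+(g_2-1).\tag{5.2}$$

Condition (5.2) requires the pre-period of the last cohort to be shorter than those of the first two cohorts combined. When $T=3$, condition (5.1) reads $\pi_3=2/3$, which is the condition found by PS. When all dates $2,\dots,T$ are used, (5.2) reads $T<4$, so their example does not extend to longer panels with full support.

Other dates allow any number of cohorts. For example, take $T=10$ and dates $5,\dots,9$ with shares $(0.1,0.2,0.2,0.2,0.3)$. Then TWFE equals the ATT for all time-constant effects.

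The forbidden weight is no obstacle either. Dates 2 and 3 with shares $1/T$ and $1-1/T$ satisfy (5.1) and have $\omega=(T-2)/(T-1)$.

## 6 Empirical Application

PS revisit the study of unilateral divorce laws in Goodman-Bacon (2021), after dropping the always-treated states. The original decomposition puts weights of about 0.24 on never-treated controls, 0.11 on later adopters as controls, and 0.26 on earlier adopters as controls. Dropping a cohort rescales the remaining weights by a common factor, so $\omega\approx0.43$ in the sample of PS.

These three numbers imply that the MIV with unrestricted effects is at most about 0.15. They also imply that some effects in $[0,1]$ produce a bias above 0.2. Using the full design, PS find an MIV of zero. Theorem 4.1 shows that no design with the same $\omega$ could have done much better.

## 7 Conclusion

We determined how much internal validity the TWFE estimand can have at a given weight on forbidden comparisons. The least loss is linear in that weight for unrestricted or additive effects, exponentially small for common dynamic effects, and zero for time-constant effects. The unrestricted and time-constant cases are solved exactly. We have not determined the best constant in the additive case or in the exponent of Theorem 5.1.

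## Appendix A: Proofs of Key Results

We begin with some identities. Let $R=r(g_1)$ and $C=c(T)$ be the largest values of $r$ and $c$. Let

$$\bar r=\mathbb E_1[r]=\mathbb E[r^2]/A,\qquad\bar c=\mathbb E_1[c]=\mathbb E[c^2]/A.$$

The waiting observations form the event $N=\{g_1\le P<G<\infty\}$, which has probability $H=RC-A>0$. We can write

$$\alpha=b+(R-r)+(C-c),\qquad b=1+A-R-C=(1-R)(1-C)-H.\tag{A.1}$$

Thus $b=\alpha(g_1,T)$ is the smallest weight on a treated cell. Let $M$ be the largest, so that $a_{\max}=AM/V$. Multiplying (A.1) by $D$ and taking expectations gives

$$V=bA+V_1+V_2,\qquad V_1=A(C-\bar c),\qquad V_2=A(R-\bar r).\tag{A.2}$$

Since $\mathbb P(G\le P<G'\mid G,G')=(r-r')_+$, we have

$$V_1=\mathbb E[(r-r')_+\mathbf 1(r'>0)]=\mathbb E[c\mathbf 1_N],\qquad F=\mathbb E[rc\mathbf 1_N].\tag{A.3}$$

Also $V_2=\mathbb E[r(R-r)]=\mathbb E[r\mathbf 1_N]$, because $\mathbb P(N\mid G=g)=R-r(g)$ for finite $g$.

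### Proof of Theorem 4.1

Let $\eta=H/(M-b)$. Steps 1 and 2 do not use the sign of the weights.

**Step 1: Bounds on $\eta$.** Let $\lambda_1=C-\pi_{g_1}$ and $\lambda_2=(g_m-g_1)/T$. The event $N$ is contained in $\{g_1<G<\infty,\ g_1\le P<g_m\}$, so $H\le\lambda_1\lambda_2$. By (A.1), $\alpha(g_1,g_1)=b+\lambda_1$ and $\alpha(g_m,T)=b+\lambda_2$. Hence $M-b\ge\max\{\lambda_1,\lambda_2\}$, and

$$0<\eta\le\min\{H/\lambda_1,\ H/\lambda_2\}\le\sqrt H<1.\tag{A.4}$$

**Step 2: A lower bound on the largest weight.** For a treated cell, define

$$h(g,t)=\mathbb P(g\le P<G\le t),\qquad d(g,t)=M-\alpha(g,t)\ge0.$$

We claim that $h\le\eta d$. It suffices to consider cells with $h(g,t)>0$. We have

$$\frac{h(g,t)}{d(g,t)}=\frac{\sum_{g<g'\le t}\pi_{g'}\,(r(g)-r(g'))}{d(g,g)+\sum_{g<g'\le t}\pi_{g'}}.$$

This is a weighted average of zero and the numbers $r(g)-r(g')$. Raising $t$ adds only larger numbers, so the ratio is at most its value at $t=T$. That value is

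$$\frac{h(g,T)}{d(g,T)}=\frac{T^{-1}\sum_{t'=g}^{g_m-1}(C-c(t'))}{d(g_m,T)+T^{-1}(g_m-g)}.$$

This is a weighted average of zero and the numbers $C-c(t')$. Lowering $g$ adds only weakly larger numbers. The ratio is therefore at most $h(g_1,T)/d(g_1,T)=\eta$, which proves the claim.

Let $(G',P')$ be an independent copy of $(G,P)$. Conditioning on $(G',P')$ gives

$$\mathbb E[Dh]=\mathbb P(G\le P'<G'\le P)=\mathbb E[rc\mathbf 1_N]=F.$$

Since $\mathbb E[Dd]=AM-V$, the claim implies $F\le\eta(AM-V)$. Equivalently,

$$a_{\max}\ge1+\omega/\eta.\tag{A.5}$$

**Step 3: Nonnegative weights imply $\eta\le1/2-\omega$.** Given $N$ and $G=g$, the period is uniform on $\{g_1,\dots,g-1\}$. Thus $\mathbb E[c\mid N,G=g]$ is nondecreasing in $g$, while $r(g)$ is decreasing. Chebyshev's association inequality gives

$$\mathbb E[rc\mid N]\le\mathbb E[r\mid N]\,\mathbb E[c\mid N]\le\tfrac14\big(\mathbb E[r+c\mid N]\big)^2.$$

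If $b\ge0$, then $V\ge V_1+V_2=\mathbb E[(r+c)\mathbf 1_N]$. Together with (A.3), this yields

$$\omega\le\tfrac14\mathbb E[r+c\mid N].\tag{A.6}$$

By the Cauchy–Schwarz inequality and (A.4),

$$\mathbb E[(R-r)\mathbf 1_N]=\sum_{g_1<g<\infty}\pi_g(R-r(g))^2\ge H^2/\lambda_1\ge H\eta,$$

$$\mathbb E[(C-c)\mathbf 1_N]=\frac1T\sum_{t=g_1}^{g_m-1}(C-c(t))^2\ge H^2/\lambda_2\ge H\eta.$$

Therefore $\mathbb E[r+c\mid N]\le R+C-2\eta$. Using $b\ge0$ again,

$$2-R-C\ge2\sqrt{(1-R)(1-C)}\ge2\sqrt H\ge2\eta.$$

Substituting into (A.6) gives $\omega\le1/2-\eta$. In particular, $\omega<1/2$. By (A.5),

$$a_{\max}\ge1+\frac{\omega}{1/2-\omega}=\frac1{1-2\omega}.$$

Part 1 now follows from (3.3).

**Step 4: Attainment.** Take rational $u\in(0,1/2)$ and $v\in[u,1-u)$. Set $z=1-u-v$ and $p=1-u-u^2/v$. Give the early, late, and never-treated groups shares $(p,u,u^2/v)$. Let $T$ be a common denominator of $u$ and $v$, and let the periods before, between, and after the two adoptions have shares $(v,u,z)$.

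Then $H=u^2$ and $b=0$. The early cohort has weight zero in the last block, and all other treated cells have weight $u$. Hence $V=u^2(p+z)$, $F=u^2pz$, and $A=u(p+z)+pz$. It follows that

$$\omega=\frac{pz}{p+z},\qquad\text{MIV}(\mathcal T_{\rm all})=\frac u{u+\omega}.$$

At $v=u$ we obtain $\omega=1/2-u$ and an MIV of $1-2\omega$. This proves part 2.

For part 3, fix an interior point $(x,y)$ of the triangle and set $u=xy/(1-y)$. Then $u/(u+x)=y$ and $x<1/2-u$. As $v$ runs over the real interval $[u,1-u)$, the ratio $pz/(p+z)$ moves continuously from $1/2-u$ toward zero. It therefore equals $x$ at some $v>u$. Rational approximations to $(u,v)$ give designs whose diagnostics converge to $(x,y)$. ∎

### Proof of Proposition 4.1

The inequality follows from (A.4) and (A.5). For sharpness, take a rational $p\in(0,1)$ and two cohorts with shares $(p,1-p)$. Let the three blocks of periods have shares $((1-x)p,\ 1-p,\ xp)$.

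By (3.2), $V=p^2(1-p)^2$ and $\omega=x$. By (A.1), $b=-(1-p)^2$ and $M=p(1-p)$. Since $A=p(1-p)+xp$, we obtain $a_{\max}=1+x/(1-p)$. Let $p\to0$. ∎

### Proof of Proposition 4.2

On treated cells, define

$$\varphi(g,t)=\mathbb E[\operatorname{sign}(G'-g)\mathbf 1(G'\le t)]=c(t)-\mathbb P(G'\le g)-\mathbb P(G'<g),$$

and let $\tau^*=(1+\varphi)/2$. This function is additive, lies in $[0,1]$, and is nondecreasing in $t$.

Exchanging $G$ and $G'$ shows that $\mathbb E[D\varphi\mid P]=0$. Hence $\text{ATT}(\tau^*)=1/2$ and $\mathbb E[D\alpha\varphi]=-\mathbb E[Dr\varphi]$. Two units are both treated in a share $\min\{r,r'\}$ of the periods, so

$$\mathbb E[Dr\varphi]=\mathbb E[r\operatorname{sign}(r-r')\min\{r,r'\}]=\mathbb E[r'(r-r')_+]=F.$$

Thus $\beta(\tau^*)=(1-\omega)/2$. The bounds on the MIV follow from (3.4) and $\{\tau^*\}\subset\mathcal T_{\rm add}$. ∎

### Proof of Theorem 5.1, Part 1

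The largest event time occurs only in the cell $(g_1,T)$, which has weight $b$. If $b<0$, the MIV is zero by (3.3). Assume from now on that $b\ge0$, so that $V\ge V_1+V_2$.

**Step 1: A family of effect paths.** For $s\ge0$, let $\tau_s(k)=\min\{1,(k-Ts)_+\}$. This path is nondecreasing and lies in $[0,1]$. For every integer $j\ge0$,

$$T^{-1}\sum_{k=1}^j\tau_s(k)=(j/T-s)_+.$$

Let $Q(s)=\mathbb E[(r-s)_+]$, so that $\text{ATT}(\tau_s)=Q(s)/A$.

The periods with $G\le P<G'$ are the first $T(r-r')_+$ event times of cohort $G$. Hence $\mathbb E[D(1-c)\tau_s]=\mathbb E[Q(s+r')]$, and

$$V\beta(\tau_s)=\mathbb E[(A-r)(r-s)_+]+\mathbb E[Q(s+r')].$$

Define $\Delta(s)=V(\text{ATT}(\tau_s)-\beta(\tau_s))$. Since $V/A=1+A-\bar r-\bar c$,

$$\Delta(s)=\mathbb E[(r-\bar r)(r-s)_+]+(1-\bar c)Q(s)-\mathbb E[Q(s+r')].\tag{A.7}$$

The function $\Delta$ is continuous and vanishes for $s\ge1$. Let $\varepsilon=\max_{s\ge0}\Delta(s)\ge0$. By (3.4), it suffices to show that $\varepsilon\ge V\omega^3e^{-2/\omega}/32$.

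**Step 2: The case $R-\bar r\le\omega/2$.** Integrate (A.7) over $[0,1]$ and separate the event $r'=0$, which has probability $1-C$. Using $\mathbb E[r(r-\bar r)]=0$ and (A.3),

$$\begin{aligned}2\varepsilon\ge2\int_0^1\Delta(s)\,ds&=\mathbb E[r(r-\bar r)^2]+\bar rV_1-\mathbb E[(r-r')_+^2\mathbf 1(r'>0)]\\&\ge\mathbb E[(r-r')_+(\bar r-r+r')\mathbf 1(r'>0)]\\&\ge F-(R-\bar r)V_1.\end{aligned}$$

The last expression is at least $\omega V/2$. Thus $\varepsilon\ge\omega V/4$, which suffices.

In the remaining steps we assume $R-\bar r>\omega/2$. Since $V\ge V_2$, this implies

$$A\le2V/\omega.\tag{A.8}$$

**Step 3: The tail of $r$ is not too small.** Let $J=\mathbb E[r(r-\bar r)_+]=\mathbb E[r(\bar r-r)_+]$. We have $(r-r')_+\le(r-\bar r)_++(\bar r-r')_+$, and $A\le\bar r$ by Jensen's inequality. Therefore

$$F\le AQ(\bar r)+J\le2J.$$

Set $\delta=\omega^2/8$. By $r\le1$ and (A.8),

$$Q(\bar r+\delta)\ge\mathbb E[r(r-\bar r-\delta)_+]\ge J-\delta A\ge\omega V/4.\tag{A.9}$$

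**Step 4: A time scale.** Let $y$ be the largest number with $\mathbb P(r\ge y)\ge\bar c$. Because $0<\bar c\le C$, it is a positive support point of $r$, and $q=\mathbb P(r>y)<\bar c$. We show that

$$\bar c/y\le2/\omega.\tag{A.10}$$

Split $F$ according to whether $r'\le y$. The first part is at most $yV_1$. The second equals $\mathbb E[c(P)\Gamma(P)]$, where

$$\Gamma(t)=\mathbb E[r'\mathbf 1(r'>y,\ G'>t)].$$

If $\Gamma(t)>0$, every cohort treated at $t$ has $r>y$. The event $\{r'>y,\ G'>t\}$ then has probability $q-c(t)$ and contains the smallest values of $r'$ within $\{r'>y\}$. So $\Gamma(t)\le(q-c(t))A/q$. It follows that $\Gamma(t)\le A(1-c(t)/\bar c)_+$ for every $t$. Since $\mathbb E[c(c-\bar c)]=0$,

$$\mathbb E[c\Gamma]\le\frac A{\bar c}\,\mathbb E[c(\bar c-c)_+]=\frac A{\bar c}\,\mathbb E[c(c-\bar c)_+].$$

If $c(t)>\bar c$, then $c(t)>q$, so some cohort with $r\le y$ is treated at $t$. Such a $t$ is among the last $Ty$ periods. Hence $\mathbb E[c(c-\bar c)_+]\le y(C-\bar c)$, and

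$$\omega V=F\le yV_1+yV_1/\bar c\le2yV/\bar c.$$

This proves (A.10).

**Step 5: Recursion.** Because $Q$ is nonincreasing and $\mathbb P(r'\ge y)\ge\bar c$,

$$\mathbb E[Q(s+r')]\le(1-\bar c)Q(s)+\bar cQ(s+y).$$

The first term of (A.7) is at least $(s-\bar r)Q(s)$. For all $s\ge0$, therefore,

$$(s-\bar r)Q(s)\le\varepsilon+\bar cQ(s+y).$$

Let $z_j=(\delta+jy)\,Q(\bar r+\delta+jy)$ for $j\ge0$. The last display gives

$$z_j\le\varepsilon+\frac{\bar c/y}{j+1}\,z_{j+1},$$

and $z_j=0$ for large $j$. Iterating and applying (A.10),

$$z_0\le\varepsilon\sum_{j\ge0}\frac{(\bar c/y)^j}{j!}\le\varepsilon e^{2/\omega}.$$

By (A.9), $z_0\ge V\omega^3/32$, which completes the proof. ∎

### Proof of Theorem 5.1, Part 2

Let $T=10n$. A share $1/5$ of the units is never treated. For $j=1,\dots,n$, a share $p_j$ is treated in exactly the last $j$ periods.

**Step 1: Choosing the shares.** We find positive $p_1,\dots,p_n$ with sum $4/5$ such that, for all $j<n$,

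$$\sum_{i=1}^{n-j}p_ip_{i+j}=\Big(\frac1{10}+\frac jT\Big)p_j\qquad\text{and}\qquad p_j\ge2p_{j+1}.\tag{A.11}$$

Let $\Pi=\{p\in\mathbb R_+^n:\sum_jp_j=4/5,\ p_1\ge2/5\}$, a compact convex set. Given $p\in\Pi$, set $f_n=1$ and, for $j=n-1,\dots,1$,

$$f_j=\frac{\sum_{i=1}^{n-j}p_if_{i+j}}{1/10+j/T}.$$

The denominator is at most $1/5$ and $p_1\ge2/5$, so $f_j\ge2f_{j+1}>0$. In particular, $\sum_jf_j\le2f_1$. The continuous map $p\mapsto\frac45f/\sum_jf_j$ therefore sends $\Pi$ into itself. By Brouwer's theorem it has a fixed point. The recursion is linear in $f$, so this point satisfies (A.11).

**Step 2: The weights.** Here $R=1/10$ and $C=4/5$, so $b=A+1/10>0$.

Let $S_k=\sum_{j\ge k}p_j$ for $1\le k\le n$, so that $\mathbb P(D=1,K=k)=S_k/T$. At event time $k$ of cohort $G$, cohort $G'$ is untreated exactly when $T(r-r')\ge k$. Thus

$$\begin{aligned}T\,\mathbb E[D\alpha\mathbf 1(K=k)]&=\sum_{j=k}^n\Big[\Big(A-\frac jT\Big)p_j+\frac{p_j}5+\sum_{i=1}^{n-j}p_ip_{i+j}\Big]\\&=\Big(A+\frac3{10}\Big)S_k-\frac{p_n}5,\end{aligned}$$

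where the second equality uses (A.11) for $j<n$. It follows that $\mathbb E_1[\alpha\mid K]\le A+3/10$. Summing over $k$ gives $V=(A+3/10)A-np_n/(5T)$.

We have $TA\ge4/5$ and $p_n\le2^{1-n}$. By (3.3),

$$1-\text{MIV}(\mathcal T_{\rm evt})\le\frac{np_n}{5TA(A+3/10)}\le n2^{1-n}.$$

**Step 3: The forbidden weight.** By (A.3) and (A.11),

$$TV_1=\sum_{j<n}j\sum_{i=1}^{n-j}p_ip_{i+j}\ge\frac1{10}\sum_{j<n}jp_j\ge\frac{TA}{20}.$$

The last step uses $TA=\sum_{j\le n}jp_j$ and $np_n\le(n-1)p_{n-1}$. By (3.2), $V\le\mathbb E[(r-r')_+]=V_1+A/5\le5V_1$. Every positive value of $r'$ is at least $1/T$, so $F\ge V_1/T$. Hence $\omega\ge1/(5T)=1/(50n)$. ∎

### Proof of Theorem 5.2

Let $r_k=(T+1-g_k)/T$, so that $r_{m+1}=0$, and let $\psi(z)=\mathbb E[(z-r')_+]$. Then

$$\mathbb E_1[\alpha\mid G=g_k]=A-r_k+\psi(r_k)/r_k.$$

By (3.3), the MIV equals one exactly when this expression is constant in $k$. That holds exactly when there is a $\gamma$ with $\psi(r_k)=r_k^2+\gamma r_k$ for $k=1,\dots,m$.

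Both sides of this equation vanish at $r_{m+1}$, and $\psi$ has slope $1-c(g_k)$ on $[r_{k+1},r_k]$. Comparing increments, the condition is equivalent to

$$1-c(g_k)-r_k-r_{k+1}=\gamma\qquad\text{for }k=1,\dots,m.$$

Such a $\gamma$ exists if and only if consecutive left-hand sides agree. This means $\pi_{g_k}=r_{k-1}-r_{k+1}$ for $k\ge2$, which is (5.1).

The shares in (5.1) are positive and sum to $(T+1+g_m-g_1-g_2)/T$. They can be completed to a design with $\pi_{g_1}>0$ exactly when this sum is below one, which is (5.2). ∎
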